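# Number of Bell functions needed to reject local realism with an unknown quantum source

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplified prediction-based-ratio protocol of Zhang, Glancy, and Knill computes $p$-values from a list of Bell functions chosen before an experiment. We determine how long the list must be if it is to serve every quantum source. For two parties with two uniformly chosen settings and $d$ outcomes, $2^{\Theta(d^2)}$ functions are necessary and sufficient to come within a small fixed distance of the optimal confidence-gain rate. Shorter lists can fail completely. For each $\delta>0$ there is $c>0$ such that, for large $d$, any $2^{cd^2}$ Bell inequalities are all satisfied by some quantum distribution whose optimal rate is within $\delta$ of the largest possible value, $\log_2(4/3)$. This remains true when each inequality is replaced by all Bell inequalities in a linear space of dimension $cd^2$. In particular, such a distribution can become local under every binning into a small constant fraction of $d$ outcomes. For fixed numbers of parties and settings, the exponent is of order $d^l$ for $l$ parties. We also show that the conjectured optimality of the CGLMP inequality does not extend to sufficiently large $d$.

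## I. Introduction

According to local realism (LR), hidden variables fix the outcome of every measurement that a party might perform, whatever settings are chosen elsewhere. Bell showed that quantum measurements can violate inequalities obeyed by all local realistic (LR) models [1]. The evidence from a finite experiment is expressed by a $p$-value. Methods of analysis can be compared by their confidence-gain rate, the asymptotic growth of $-\log_2p$ per trial. For a source with distribution $q$, the optimal rate is the statistical strength $S_q$ [2,3].

Zhang, Glancy, and Knill gave two protocols that are valid against LR models with memory. The full prediction-based-ratio (PBR) protocol [3] attains $S_q$ by optimizing over all LR models. The simplified PBR protocol [4] optimizes only over convex combinations of $M$ Bell functions selected in advance, so its cost is governed by $M$. Its main example has two parties, two settings each, and $d$ outcomes. There, the Collins-Gisin-Linden-Massar-Popescu (CGLMP) inequality [5] alone was numerically optimal for the states of Ref. [6] up to $d=13$, and it was conjectured to be optimal for the larger values studied.

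If $q$ is known, one Bell function always suffices. We ask how far the method can be taken when $q$ is unknown. One might hope that a richer but manageable list, or a low-dimensional family of functions, would detect at least the most strongly nonlocal sources. We show that this is false in the configuration just described. A list needs $2^{\Omega(d^2)}$ members, and a linear space needs dimension $\Omega(d^2)$, to give any evidence at all for every quantum source of nearly maximal strength. Both orders are optimal. The results are asymptotic in $d$, and the constants in the lower bounds are very small.

Earlier work on the number of Bell inequalities concerns facets of the LR polytope. The CGLMP inequalities, with all relabelings and mergings of outcomes, form a list of size $2^{O(d\log d)}$. Gill conjectured that they include all nontrivial facets [7]. Other facets were found in Ref. [8], and 34 classes are now known for $d=4$ [9]. For many parties, the number of facets is doubly exponential [10]. Facet counts do not answer our question, because additional facets might remove only distributions that are barely nonlocal or are not quantum. The closest result we know is due to Aubrun and Szarek [11], who showed that exponentially many positive maps are needed to detect all robustly entangled states. We know of no earlier bound of the present kind for Bell tests.

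Our construction borrows several ideas. Nearly maximal quantum violations of the CGLMP inequality come from Refs. [6,12]. Labeling a vertex by the symbols on its edges comes from Tanner codes [13]. Sparse random graphs have long been used to make small parts of an inconsistent system consistent, for example in lower bounds for linear relaxations [14].

## II. Preliminaries

Unless stated otherwise, Alice and Bob choose settings $i,j\in\{1,2\}$ independently and uniformly, and obtain outcomes $A_i,B_j$. A trial result $x$ records the settings and outcomes. An LR model for a trial is a mixture of deterministic assignments of $A_1,A_2,B_1,B_2$. We write $\langle f\rangle_q$ for the expectation of $f(x)$ under $q$.

A *standardized Bell function* is a function $R\geq0$ with $\langle R\rangle_p\leq1$ for every LR model $p$. A PBR protocol selects such a function $R_n$ before trial $n$ and reports the $p$-value $\min(1,1/\prod_nR_n(x_n))$. The simplified protocol uses a list $\mathbf r=(r^{(1)},\ldots,r^{(M)})$ that includes the constant $1$. Its gain rate is [4]

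$$
G_{\rm sPBR}=\max_{\boldsymbol\omega}\langle\log_2(\boldsymbol\omega\cdot\mathbf r)\rangle_q,
$$

where $\boldsymbol\omega$ ranges over probability vectors. The statistical strength is

$$
S_q=\min_{p\ {\rm LR}}D_{\rm KL}(q|p)=\max_R\langle\log_2R\rangle_q. \tag{1}
$$

Here $D_{\rm KL}$ is the Kullback-Leibler divergence in bits, and the maximum is over standardized Bell functions. It is attained by $q/p$ for a minimizing $p$ [3].

Every no-signaling $q$ satisfies $S_q\leq\log_2(4/3)$. Indeed, any three of the four setting pairs can be reproduced by an LR model, by gluing their distributions along common marginals. The average of the four resulting models is at least $3q/4$ entrywise.

Suppose that $r$ is standardized, $r\leq4/3$, and $\theta=\frac34\langle r\rangle_q\geq\frac34$. The list $(1,r)$ then gives [4]

$$
S_q\geq G_{\rm sPBR}\geq\Gamma(\theta):=\theta\log_2\frac{4\theta}{3}+(1-\theta)\log_2\bigl(4(1-\theta)\bigr). \tag{2}
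$$

To see this, put $\omega=4\theta-3$ and bound $\log_2(1-\omega+\omega r)$ below by its chord on $[0,4/3]$. The function $\Gamma$ increases to $\log_2(4/3)$ on $[3/4,1]$.

We also need the *CGLMP test of dimension $m$* used in Ref. [4]. Its outcomes are $\alpha_i,\beta_j\in\mathbb Z_m$. Define residues in $\{0,\ldots,m-1\}$ by

$$
k_{11}=\alpha_1-\beta_1,\quad k_{12}=\beta_2-\alpha_1,\quad k_{21}=\beta_1-\alpha_2-1,\quad k_{22}=\alpha_2-\beta_2.
$$

For a deterministic assignment, their sum is $-1$ modulo $m$, and so is at least $m-1$. The standardized CGLMP function is therefore

$$
r_{ij}(\beta_j-\alpha_i)=\frac43\Bigl(1-\frac{k_{ij}}{m-1}\Bigr). \tag{3}
$$

The state is $\sum_{t=0}^{m-1}\lambda_t|tt\rangle$ with $\lambda_t\propto[(t+1)(m-t)]^{-1/2}$, and the measurements are those of Ref. [6], Eq. (9). For every setting pair, the residue $k$ has distribution

$$
P_m(k)=\frac1m\Bigl|\sum_t\lambda_t\exp\bigl(2\pi\mathrm i\,t(k+\tfrac14)/m\bigr)\Bigr|^2. \tag{4}
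$$

Let $\eta_m$ be the mean of $k/(m-1)$. Then $\eta_m\to0$ as $m\to\infty$ (App. 1). We write $\kappa_{ij}$ for the distribution of $\beta_j-\alpha_i$ in this test.

## III. Fixed families of Bell functions

### A. Lower bound

**Theorem 1.** *For every $\delta>0$ there are $m$, $d_0$ and $c>0$ with the following property. Consider two parties with two uniformly chosen settings and $d\geq d_0$ outcomes. Let $V_1,\ldots,V_M$ be linear spaces of real functions of the trial result, where $M\leq2^{cd^2}$ and each space has dimension at most $cd^2$. Then there is a distribution $q$, obtainable from shared randomness and an entangled state of local dimension $m$, such that:*

*(a) $S_q\geq\log_2(4/3)-\delta$.*

*(b) For each $V_k$ there is an LR model $p$ with $\langle f\rangle_p=\langle f\rangle_q$ for all $f\in V_k$.*

One-dimensional spaces give the statement for lists. More generally, suppose that a protocol chooses its PBRs, however adaptively, from convex combinations of standardized Bell functions in $\bigcup_kV_k$. By (b), every such PBR has expectation at most $1$ under $q$. For independent trials from $q$, Markov's inequality gives

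$$
{\rm Prob}_q(p\text{-value}\leq p_0)\leq p_0\qquad(0<p_0<1)
$$

after any number of trials. The protocol thus has no more power than a random guess.

A natural way to handle many outcomes is to bin them and apply the full PBR protocol. Theorem 1 covers this even if the bins are chosen with knowledge of $q$.

**Corollary.** *In the same configuration, for every $\delta>0$ there is $c'>0$ such that, for all large $d$, some quantum $q$ with $S_q\geq\log_2(4/3)-\delta$ has both of the following properties. It becomes LR whenever the outcomes of each of the four measurements are mapped to at most $c'd$ bins. It also satisfies every CGLMP inequality after any relabeling and merging of outcomes.*

*Proof.* Put $c'=\sqrt c/2$. There are at most $d^{4d}$ maps of the four outcome sets to $\lfloor c'd\rfloor$ bins. For each, the functions of the binned result form a space of dimension at most $cd^2$. Next, take any $d'\leq d$ and any maps of the four outcome sets to $\mathbb Z_{d'}$. The functions of the settings and the outcome difference form a space of dimension at most $4d$, which contains the corresponding CGLMP functions. There are at most $(d+1)d^{4d}$ spaces in all, so Theorem 1 applies for large $d$. ∎

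### B. Construction

Fix $m\geq2$, $0<\epsilon<1$, and positive integers $n,L$. Put

$$
\Delta=\lceil3m/\epsilon\rceil,\qquad F=\mathbb Z_m^\Delta,\qquad Q=m^\Delta,\qquad\gamma=\frac1{80\Delta^3}.
$$

We use a bipartite multigraph with vertex sets $W_1,W_2$, each of size $n$. It is the union of $\Delta$ perfect matchings, called colors. An edge $e$ has color $h(e)$ and endpoints $v_j(e)\in W_j$. Lemma 1 in App. 2 lets us choose the graph so that small vertex sets span few edges.

A *key* $z$ assigns a symbol $z_a(e)\in\mathbb Z_m$ to every label $a\in\{1,\ldots,L\}$ and every edge $e$. The *view* $z_a(v)\in F$ lists, by color, the symbols on the edges at $v$. The key is a fixed parameter of the source.

In the *ideal experiment*, the parties share a label $a$, an edge $e$, and a mask $\tau\in F$, drawn independently and uniformly at each trial. They perform the CGLMP test of dimension $m$ and output

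$$
\begin{aligned}
A_1&=\bigl(e,\ z_a(e)+\tau_{h(e)}+\alpha_1\bigr),\\
A_2&=\bigl(a,\ \tau+\alpha_2\mathbf1\bigr),\\
B_j&=\bigl(v_j(e),\ z_a(v_j(e))+\tau+\beta_j\mathbf1\bigr),
\end{aligned} \tag{5}
$$

where $\mathbf1=(1,\ldots,1)\in F$. The alphabets have sizes $n\Delta m\leq nQ$, $LQ$, and $nQ$, respectively.

The mask makes the statistics simple. For settings $(1,j)$, write $A_1=(e,\xi)$ and $B_j=(v_j(e),\sigma)$. Then $e$, $\sigma$ and $\sigma_{h(e)}-\xi$ are independent. The first two are uniform, and the third has distribution $\kappa_{1j}$. Call this joint distribution $\Pi_j$. It does not depend on the key.

For settings $(2,j)$, write $A_2=(a,w)$ and $B_j=(v,w+y)$. Then $a,v,w$ are independent and uniform. Given these, $y$ is distributed as $z_a(v)+b\mathbf1$ with $b\sim\kappa_{2j}$.

We place these statistics in a larger family. A *cell* is a pair $(a,v)$ with $v\in W_1\cup W_2$. A *table* $\mu$ assigns a distribution $\mu_{a,v}$ on $F$ to each cell. Define a distribution $P[\mu]$ of trial results as follows.

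- For settings $(1,j)$, the outcomes follow $\Pi_j$ with probability $1-\epsilon$, and are independent and uniform otherwise.
- For settings $(2,j)$, the outcomes are $(a,w)$ and $(v,w+y)$. Here $a$, $v\in W_j$ and $w$ are independent and uniform, and $y\sim\mu_{a,v}$.

The map $\mu\mapsto P[\mu]$ is affine. Let $u$ be the uniform distribution on $F$, and let $o$ be $P[\mu]$ for the table with $u$ in every cell. For $\zeta\in F$, put

$$
\mu^{j,\zeta}=(1-\epsilon)\,{\rm Law}(\zeta+b\mathbf1)+\epsilon u,\qquad b\sim\kappa_{2j}. \tag{6}
$$

Let $\mu^z$ be the table with entry $\mu^{j,z_a(v)}$ in cell $(a,v)$, for $v\in W_j$. Then $P[\mu^z]$ is the ideal experiment mixed with weight $\epsilon$ of uniform noise. Our source is

$$
q_z=(1-\epsilon)P[\mu^z]+\epsilon\,o. \tag{7}
$$

Lemma 2 shows that $o$ is LR, so $q_z$ is quantum.

The proof of Theorem 1 rests on two facts. First, a Bell function that knows the key recovers nearly the whole CGLMP violation (App. 4). Second, an LR model can imitate the source on *any* set of cells up to a small constant fraction, if the other cells are uniform (App. 2). The second fact prevents a Bell inequality from relying on a few cells. As a result, any given inequality is violated by only an $\exp(-\Omega(Ln))$ fraction of keys (App. 3). Both $L$ and $n$ can be proportional to $d$.

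### C. Matching upper bound and resource costs

**Theorem 2.** *Consider $l$ parties with $s$ uniformly chosen settings and $d$ outcomes, and let $0<\delta<1$. There is a number $J$, depending only on $l,s,\delta$, and a list of at most $1+J^{(sd)^l}$ standardized Bell functions for which $G_{\rm sPBR}\geq S_q-\delta$ for every $q$.*

*Proof.* Every result has probability $s^{-l}$ under some deterministic model, so every standardized Bell function is at most $s^l$. Put $\rho=\delta/4$, and let $J$ count the numbers $\rho(1+\rho)^k\leq s^l$ with integer $k\geq0$. List the constant $1$ and all standardized Bell functions taking only these $J$ values.

Given an optimal $R$ in Eq. (1), round $(1-\rho)R+\rho$ down to these values. The result is in the list and is at least $R(1-\rho)/(1+\rho)$. The loss in gain rate is at most $\log_2[(1+\rho)/(1-\rho)]\leq\delta$. ∎

Take $l=s=2$ and fix $0<\delta<\log_2(4/3)$. By Theorems 1 and 2, the shortest list with $G_{\rm sPBR}\geq S_q-\delta$ for all quantum $q$ has $2^{\Theta(d^2)}$ members. The dimension bound in Theorem 1 also has the best possible order, since the space of all functions has dimension $4d^2$.

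Reference [4] measures cost in part by the dimension of the search space. This is $M$ for the simplified protocol and of order $d^4$ for the full one. The savings of the simplified protocol therefore depend on prior knowledge of the source. A list that serves all sources makes it exponentially more expensive than the full protocol.

## IV. Protocol comparison for the CGLMP tests

The sources above are designed to be difficult. However, the CGLMP inequality eventually ceases to be optimal even in the example of Ref. [4].

**Theorem 3.** *For the CGLMP test of dimension $d$, with the list consisting of $1$ and the function in Eq. (3), $G_{\rm sPBR}<S_q$ for all sufficiently large $d$.*

The proof is in App. 6. The conjecture of Ref. [4] was stated for the finite range of tests plotted there. Theorem 3 rules out its extension to all $d$, but gives no explicit threshold and does not decide the plotted cases. Both rates tend to $\log_2(4/3)$, so the loss here vanishes as $d$ grows. In Theorem 1, the whole rate is lost.

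## V. Extensions

The lower bound extends to more parties and settings.

**Theorem 4.** *For $l\geq2$ parties with $s\geq2$ uniformly chosen settings and $d$ outcomes, Theorem 1 holds with $cd^l$ in place of $cd^2$, and with (a) replaced by*

$$
S_q\geq4s^{-l}\bigl(\log_2(4/3)-\delta\bigr).
$$

*The constants $m,d_0,c$ depend only on $\delta$.*

Combine this with Theorem 2. For fixed $l$, $s$ and $0<\delta<4s^{-l}\log_2(4/3)$, the shortest list that comes within $\delta$ of $S_q$ for all quantum $q$ has $2^{\Theta(d^l)}$ members. We have not determined how the constant in the exponent depends on $l$, $s$ and $\delta$.

## Appendix

### 1. The CGLMP value

We show that $\eta_m\to0$, by a discrete version of the estimate in Ref. [12]. The CGLMP expression has value $4(1-2\eta_m)$, and Eqs. (11) and (13) of Ref. [6] give

$$
1-2\eta_m=\frac1{m-1}\sum_{t<t'}\frac{\lambda_t\lambda_{t'}}{\cos[\pi(t'-t)/2m]}.
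$$

All terms are positive. Keep those with $t=f-1$ and $t'=m-f'$, where $1\leq f,f'\leq m/2$. The cosine is then at most $\pi(f+f')/2m$.

Since $\sum_t[(t+1)(m-t)]^{-1}=2H_m/(m+1)$, with $H_m$ the harmonic number, we have $\lambda_t\geq(2H_mf)^{-1/2}$ and $\lambda_{t'}\geq(2H_mf')^{-1/2}$. Hence

$$
1-2\eta_m\geq\frac1{\pi H_m}\int_1^{m/2}\!\!\int_1^{m/2}\frac{df'\,df}{\sqrt{ff'}\,(f+f')}\geq\frac{\pi\ln(m/2)-8}{\pi H_m}.
$$

The last step uses

$$
\int_1^{m/2}\frac{df'}{\sqrt{f'}(f+f')}\geq\frac{\pi-2\sqrt{2f/m}-2/\sqrt f}{\sqrt f},
$$

which follows from $\arctan y\leq y$. The lower bound tends to $1$, and $\eta_m\geq0$.

### 2. LR models for sparse tables

**Lemma 1.** *The graph can be chosen so that every nonempty set $S$ of at most $n/(40\Delta^2)$ vertices spans fewer than $2|S|$ edges. Then, for every set $T$ of at most $\gamma n$ vertices, one can direct a set of edges containing all edges that meet $T$, with at most three edges directed into each vertex.*

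*Proof.* Choose the $\Delta$ matchings independently and uniformly. If $|S|=k$, at most $k\Delta$ edges start in $S\cap W_1$. Any specified $2k$ of them all end in $S$ with probability at most $(k/n)^{2k}$. The probability that some set of size $k\leq n/(40\Delta^2)$ spans at least $2k$ edges is thus at most

$$
\binom{2n}{k}\binom{k\Delta}{2k}\Bigl(\frac kn\Bigr)^{2k}\leq\Bigl(\frac{\mathrm e^3\Delta^2k}{2n}\Bigr)^k\leq\Bigl(\frac{\mathrm e^3}{80}\Bigr)^k.
$$

The sum over $k\geq1$ is less than $1$, so a suitable graph exists.

The set $S_0$ consisting of $T$ and its neighbors has at most $2\Delta\gamma n=n/(40\Delta^2)$ vertices. Each of its nonempty subsets therefore contains a vertex with at most three edges inside that subset. Repeatedly remove such a vertex, directing those edges toward it. This directs every edge inside $S_0$. ∎

**Lemma 2.** *Suppose that $\mu_{a,v}\geq\epsilon u$ entrywise in every cell, and that $\mu_{a,v}=u$ in all but at most $\epsilon\gamma Ln$ cells. Then $P[\mu]$ is LR.*

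*Proof.* Call a label *heavy* if more than $\gamma n$ of its cells are nonuniform, and *light* otherwise. The fraction $\phi$ of heavy labels is at most $\epsilon$. We give two ways to generate all four outcomes for a fixed label $a$. In both, $A_2=(a,w)$, where $w\in F$ is uniform and independent of all other random choices. We abbreviate $\mu_{a,v}$ to $\mu_v$.

*Independent model, for any label.* Draw $A_1$ uniformly. Independently for $j=1,2$, draw $v_j\in W_j$ uniformly and $y_j\sim\mu_{v_j}$, and set $B_j=(v_j,w+y_j)$. The pairs $(A_2,B_j)$ have the required distributions given $a$. The pairs $(A_1,B_j)$ are uniform.

*Coupled model, for a light label.* Let $T=\{v:\mu_v\neq u\}$, and direct edges as in Lemma 1. Let $I_v$ be the set of colors of the edges directed into $v$, so $|I_v|\leq3$. Write $\mu_v^{(h)}$ for the marginal of coordinate $h$, and $u_1$ for the uniform distribution on $\mathbb Z_m$. For $h\notin I_v$, define

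$$
\chi_{v,h}=\frac{\Delta\mu_v^{(h)}-|I_v|\,u_1}{\Delta-|I_v|}. \tag{8}
$$

This is a probability distribution because $\Delta\epsilon\geq3$. It is uniform if $v\notin T$.

For each edge $e$, of color $h$, we define a distribution $\Lambda_e$ of triples $(\xi,b_1,b_2)\in\mathbb Z_m^3$. The variable $b_j$ belongs to the endpoint $v_j(e)$. We draw the differences $b_j-\xi$ independently from $\kappa_{1j}$. Independently of them, we draw one of $b_1,b_2$ as follows, which determines the triple.

- If $e$ is directed from $v$ to $v'$, draw the variable at $v$ from $\chi_{v,h}$. Define $\chi_{v',h}$ to be the resulting distribution of the variable at $v'$. This does not conflict with Eq. (8), because $h\in I_{v'}$.
- If $e$ is undirected, draw $b_1$ uniformly. Then $b_2$ is also uniform. Both endpoints lie outside $T$, so these marginals agree with Eq. (8).

Now $\chi_{v,h}$ is defined for every $v$ and $h$, and it is the marginal of $\Lambda_e$ at $v$ for the edge $e$ of color $h$ at $v$.

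Next we extend each $\chi_{v,h}$ to a distribution $\nu_{v,h}$ on $F$. For $h\in I_v$, let coordinate $h$ have distribution $\chi_{v,h}$, and let the other coordinates be independent and uniform. Then $\nu_{v,h}\leq mu$. For $h\notin I_v$, put

$$
\nu_{v,h}=\frac{\Delta\mu_v-\sum_{h'\in I_v}\nu_{v,h'}}{\Delta-|I_v|}.
$$

This is nonnegative because $\Delta\epsilon\geq3m$. Its marginal on coordinate $h$ is given by Eq. (8), since that coordinate is uniform under each $\nu_{v,h'}$ with $h'\in I_v$. By construction,

$$
\frac1\Delta\sum_h\nu_{v,h}=\mu_v. \tag{9}
$$

Draw $e$ uniformly, put $h=h(e)$, and draw $(\xi,b_1,b_2)\sim\Lambda_e$. Draw $y_j$ from $\nu_{v_j(e),h}$ conditioned on coordinate $h$ being $b_j$. Set

$$
A_1=(e,\ \xi+w_h),\qquad B_j=(v_j(e),\ w+y_j).
$$

Given $e$, the variable $y_j$ has distribution $\nu_{v_j(e),h}$. Given only $v_j(e)=v$, the color is uniform, so Eq. (9) gives $y_j\sim\mu_v$. Thus $(A_2,B_j)$ has the required distribution given $a$.

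Moreover, $w+y_j$ is uniform and independent of $(e,\xi,y_j)$. Its coordinate $h$ exceeds $\xi+w_h$ by $b_j-\xi$, which has distribution $\kappa_{1j}$ given $e$. Thus $(A_1,B_j)\sim\Pi_j$.

*Combining the models.* Draw $a$ uniformly. If it is heavy, use the independent model. If it is light, use the independent model with probability $(\epsilon-\phi)/(1-\phi)$, and the coupled model otherwise. The independent model is used with total probability $\epsilon$, so all four setting pairs agree with $P[\mu]$. ∎

### 3. Few keys violate a given inequality

Assume $\epsilon\gamma Ln\geq1$, and put

$$
C=\frac{4Q}{\epsilon\gamma},\qquad c_1=\frac{\epsilon^4\gamma^2}{8Q^2}.
$$

Call a function $g$ *valid* if $\langle g\rangle_p\geq0$ for all LR models $p$. In this subsection, probabilities refer to a uniformly random key.

**Lemma 3.** *Let $g$ be valid and let $g_0=\langle g\rangle_o$. Then $|\langle g\rangle_{q_z}-g_0|\leq Cg_0$ for every $z$, and*

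$$
{\rm Prob}_z\bigl(\langle g\rangle_{q_z}<\epsilon^2g_0\bigr)\leq2\exp(-c_1Ln).
$$

*Proof.* For a cell $(a,v)$ with $v\in W_j$, let $Z_{a,v}(\zeta)$ be the decrease in $\langle g\rangle_{P[\mu]}$ when the entry $u$ of that cell is replaced by $\mu^{j,\zeta}$. The distribution $P[\mu]$ is a constant plus a sum of terms, each linear in one cell. Hence this decrease does not depend on the other cells, and

$$
\langle g\rangle_{q_z}=g_0-(1-\epsilon)\sum_{a,v}Z_{a,v}(z_a(v)). \tag{10}
$$

The average of $\mu^{j,\zeta}$ over the $Q$ values of $\zeta$ is $u$, so $Z_{a,v}$ has mean zero. If $Y_{a,v}\geq0$ is its maximum, its values lie in $[-(Q-1)Y_{a,v},\,Y_{a,v}]$.

Let $k_0=\lfloor\epsilon\gamma Ln\rfloor\geq\epsilon\gamma Ln/2$, and let $\mathcal T$ consist of $k_0$ cells with the largest $Y_{a,v}$. Put a maximizing $\mu^{j,\zeta}$ in each cell of $\mathcal T$, and $u$ elsewhere. This table need not come from a key, but Lemma 2 applies to it. Since $g$ is valid,

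$$
\sum_{(a,v)\in\mathcal T}Y_{a,v}\leq g_0. \tag{11}
$$

Every other cell therefore has $Y_{a,v}\leq g_0/k_0$. The sum of $Y_{a,v}$ over all $2Ln$ cells is at most $2Lng_0/k_0\leq4g_0/(\epsilon\gamma)$. This proves the first claim, and also the second if $g_0=0$.

Suppose that $g_0>0$. We treat the largest terms separately from the rest, as in Ref. [15]. For fixed $j$, the views $z_a(v)$ with $v\in W_j$ are independent and uniform, because vertices on the same side share no edge.

Hoeffding's inequality [16] states that a sum of at most $N$ independent, mean-zero variables, each confined to an interval of length $\ell$, exceeds $t>0$ with probability at most $\exp(-2t^2/N\ell^2)$. Apply it to the cells outside $\mathcal T$ with $v\in W_j$, taking $N=Ln$, $\ell=Qg_0/k_0$ and $t=\epsilon g_0/2$. The probability is at most

$$
\exp\Bigl(-\frac{\epsilon^2k_0^2}{2LnQ^2}\Bigr)\leq\exp(-c_1Ln).
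$$

Outside the two exceptional events, Eqs. (10) and (11) give

$$
\langle g\rangle_{q_z}\geq g_0-(1-\epsilon)(1+\epsilon)g_0=\epsilon^2g_0.\qquad∎
$$

**Lemma 4.** *Let $V$ be a space of functions of dimension at most $D$. The probability that no LR model has the same expectations as $q_z$ on $V$ is at most*

$$
2\,(1+2C/\epsilon^2)^{D+1}\exp(-c_1Ln).
$$

*Proof.* Add the constants to $V$, and give the resulting space the seminorm

$$
\|g\|=\max_z|\langle g\rangle_{q_z}-\langle g\rangle_o|.
$$

By Lemma 3, the valid functions with $\langle g\rangle_o=1$ lie in the ball of radius $C$. Take a maximal subset of them whose pairwise distances exceed $\epsilon^2$. Comparing volumes in the quotient by the null space of the seminorm shows that this subset has at most $(1+2C/\epsilon^2)^{D+1}$ members.

By Lemma 3, except with the stated probability, every member $g'$ satisfies $\langle g'\rangle_{q_z}\geq\epsilon^2$. Every valid $g$ with $\langle g\rangle_o=1$ is within $\epsilon^2$ of some such $g'$, and so has $\langle g\rangle_{q_z}\geq0$. Valid functions with $\langle g\rangle_o>0$ are covered by scaling. Those with $\langle g\rangle_o=0$ have $\langle g\rangle_{q_z}=0$ by Lemma 3.

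The expectations on $V$ attainable by LR models form a compact convex set. If those of $q_z$ lay outside it, some $f\in V$ would satisfy $\langle f\rangle_{q_z}>B$, where $B=\max_p\langle f\rangle_p$ over LR models. Then $B-f$ would be valid with negative expectation under $q_z$, which we have excluded. ∎

### 4. Statistical strength of the sources

**Lemma 5.** *If $\theta=(1-\epsilon)^2(1-\eta_m)\geq3/4$, then $S_{q_z}\geq\Gamma(\theta)$ for every key $z$. This remains true if unused outcomes are added to the alphabets.*

*Proof.* Define a function $r_z$ using Eq. (3).

- For $A_1=(e,\xi)$ and $B_j=(v,\sigma)$ with $v=v_j(e)$, let $r_z=r_{1j}(\sigma_{h(e)}-\xi)$.
- For $A_2=(a,w)$ and $B_j=(v,\sigma)$ with $\sigma-w-z_a(v)=b\mathbf1$ for some $b$, let $r_z=r_{2j}(b)$.
- In all other cases, including unused outcomes, let $r_z=0$.

To show that $r_z$ is standardized, consider a deterministic assignment. Replacing an unused outcome by a used one cannot decrease $r_z$. We may therefore write $A_1=(e,\xi)$, $A_2=(a,w)$ and $B_j=(v_j,\sigma^j)$. With $h=h(e)$, put

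$$
\alpha_1=\xi-w_h-z_a(e),\qquad\alpha_2=0,\qquad\beta_j=\sigma^j_h-w_h-z_a(v_j)_h.
$$

In the first case above, $z_a(v_j)_h=z_a(e)$, so $\sigma^j_h-\xi=\beta_j-\alpha_1$. In the second case, $b=\beta_j-\alpha_2$. Thus $r_z\leq r_{ij}(\beta_j-\alpha_i)$ for every setting pair. Its average is at most $1$ by the CGLMP inequality.

In the ideal experiment, $r_z$ equals the CGLMP function of the underlying test, whose mean is $\frac43(1-\eta_m)$. That experiment has weight $(1-\epsilon)^2$ in $q_z$, and $0\leq r_z\leq4/3$. The claim follows from Eq. (2). ∎

### 5. Proofs of Theorems 1 and 4

By App. 1, we can choose $m$ and $\epsilon$ so that Lemma 5 gives $S_{q_z}\geq\log_2(4/3)-\delta$. Put

$$
n=\lfloor d/Q\rfloor,\qquad L=nd^{\,l-2},\qquad c=\frac{c_1}{8Q^2\ln(2+4C/\epsilon^2)}.
$$

For $d\geq Q$ we have $Ln\geq d^l/(4Q^2)$. Consider at most $2^{cd^l}$ spaces of functions of the two-party result, each of dimension at most $cd^l$. By Lemma 4, the probability that $q_z$ has no matching LR model for at least one of them is at most

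$$
2(1+2C/\epsilon^2)\exp\bigl(-c_1d^l/8Q^2\bigr). \tag{12}
$$

Choose $d_0\geq Q$ so that this is less than $1$, and $\epsilon\gamma Ln\geq1$, for all $d\geq d_0$ and $l\geq2$.

For $l=2$, all alphabets in Eq. (5) have at most $d$ elements. Restrict the given spaces to these alphabets, and take a key outside the exceptional set. This proves Theorem 1.

For Theorem 4, we distribute Alice's outcomes among parties $1,\ldots,l-1$. Write $a=(a_1,\ldots,a_{l-1})$, where $a_1$ has $n$ possible values and the other entries have $d$. Identify the alphabet of $A_1$ with a cyclic group, and let $f_2,\ldots,f_{l-1}$ be shared, independent, uniform elements of it. Treat every setting above $2$ as setting $2$. The outputs are as follows.

- Party $1$ outputs $A_1+\sum_kf_k$ for setting $1$, and $(a_1,w)$ for setting $2$.
- Party $k$, for $2\leq k\leq l-1$, outputs $f_k$ for setting $1$, and $a_k$ for setting $2$.
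- Party $l$ outputs $B_j$ for setting $j$.

Each alphabet has at most $d$ elements.

If the first $l-1$ parties all choose setting $1$, the outcomes are a randomized function of $(A_1,B_j)$. Otherwise, they are a randomized function of $(A_2,B_j)$. Indeed, if party $1$ chooses setting $1$ in this second case, some $f_k$ is hidden, so its output is uniform and independent of the others.

These randomized functions define a linear map $\Phi$ from two-party distributions to $l$-party distributions. The prescription above shows that $\Phi$ maps LR models to LR models. It also realizes the image of the ideal experiment, with party $1$ holding Alice's quantum system. This is because $a$ is shared randomness, and the joint distribution of $(a,B_j)$ does not depend on Alice's setting. Hence $\Phi(q_z)$ is quantum.

Pull back each given space through $\Phi$, which does not increase its dimension. By Eq. (12), some $q_z$ has a matching LR model $p$ for each pulled-back space. Then $\Phi(p)$ matches $\Phi(q_z)$ on the original space, proving (b).

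For the strength, consider the four joint settings in which the first $l-1$ parties all choose $i$ and the last chooses $j$, with $i,j\in\{1,2\}$. From their outcomes one can decode $(A_i,B_j)$, after replacing any unused outcome by a default. This turns $\Phi(q_z)$ into $q_z$, and any $l$-party LR model $p$ into a two-party LR model $p'$. Each joint setting has probability $s^{-l}$. Discarding the other settings and applying the data-processing inequality gives

$$
D_{\rm KL}(\Phi(q_z)|p)\geq4s^{-l}D_{\rm KL}(q_z|p')\geq4s^{-l}S_{q_z}.\qquad∎
$$

### 6. Proof of Theorem 3

Let $q$ be the CGLMP test of dimension $d$, let $r$ be the function in Eq. (3), and let $R=1-\omega+\omega r$ attain $G_{\rm sPBR}$. By Eq. (2) and App. 1,

$$
\log_2(1+\omega/3)\geq G_{\rm sPBR}\geq\Gamma(1-\eta_d)\longrightarrow\log_2(4/3).
$$

Thus $\omega\to1$ as $d\to\infty$.

Suppose that $d$ is large and $G_{\rm sPBR}=S_q$. Let $p$ attain the minimum in Eq. (1). We use the optimality condition relating $q/p$ to a face of the LR polytope, as in Ref. [7]. We have

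$$
\langle\log_2(Rp/q)\rangle_q=0,\qquad\langle Rp/q\rangle_q\leq\langle R\rangle_p\leq1.
$$

Strict concavity of the logarithm forces $q=Rp$ on the support of $q$. Normalization then forces this equality everywhere. Hence $\langle R\rangle_p=1$, and so $\langle r\rangle_p=1$.

It follows that $p$ is a mixture of deterministic assignments whose four residues sum to exactly $d-1$. If one residue in such an assignment is $d-1$, the other three are zero. Therefore

$$
p(k=d-1)\leq\tfrac13\,p(k=0).
$$

The function $R$ equals $1-\omega$ when $k=d-1$, and is at least $1$ when $k=0$. From $q=Rp$ we obtain

$$
\frac{P_d(d-1)}{P_d(0)}\leq\frac{1-\omega}{3}. \tag{13}
$$

On the other hand, for fixed real $\vartheta$,

$$
\sum_{t=0}^{d-1}\frac{\exp(2\pi\mathrm i\vartheta t/d)}{\sqrt{(t+1)(d-t)}}\longrightarrow\int_0^1\frac{\exp(2\pi\mathrm i\vartheta y)}{\sqrt{y(1-y)}}\,dy=\pi\exp(\mathrm i\pi\vartheta)J_0(\pi\vartheta),
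$$

where $J_0$ is the Bessel function. This follows by dominated convergence, since $(t+1)(d-t)/d^2\geq y(1-y)$ for $y\in[t/d,(t+1)/d]$.

In Eq. (4), $k=0$ corresponds to $\vartheta=1/4$, and $k=d-1$ corresponds to $\vartheta=-3/4$. The left side of Eq. (13) thus tends to

$$
\bigl[J_0(3\pi/4)/J_0(\pi/4)\bigr]^2.
$$

This is positive, because the first positive zero of $J_0$ exceeds $2.4>3\pi/4$. The right side of Eq. (13) tends to zero. Hence $G_{\rm sPBR}=S_q$ can hold for only finitely many $d$. ∎
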